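# The Price of Correct Selection at Every Node in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree policies built on ranking and selection try to select the best action at every node of a search tree. We ask how well one search can do this, when each node is judged against the number of visits it receives. Consider a tree with $K$ actions per node, horizon $H$ and normal terminal rewards. If the allocation may depend on the true parameters, every node can keep a fraction $1/H$ of its optimal error exponent, and no larger fraction can be guaranteed. If the means must be learned, the best possible loss against the usual gap complexity is $\Theta(H^2\ln K)$, compared with $(2+o(1))H\ln K$ for the root alone. As $K\to\infty$, this loss is $(1+o(1))H(H+1)\ln K$, uniformly in $H$. An explicit tree policy achieves the upper bound without knowing the budget. The lower bound for unknown means holds for all policies, even if only the nodes on the optimal path have to be reliable.

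## I. Introduction

We consider an agent that plans $H$ moves ahead by Monte Carlo Tree Search (MCTS). Each rollout follows a path from the root and returns a random reward. When the budget is spent, every node holds a visit count and a selected action.

Li, Fu and Xu [1] proposed to treat each node as a Ranking & Selection (R&S) problem. Their tree policy divides the visits of a node among its actions by Optimal Computing Budget Allocation (OCBA) [2]. They bound the Probability of Correct Selection (PCS) at every node in terms of the counts at that node. Later work replaced the allocation rule [3] and the variance estimator [4], keeping the node-by-node objective.

For a single selection, the limits are well understood. The optimal static allocation was found in [5]. When the means are unknown, a loss logarithmic in the number of alternatives is sufficient [6] and necessary [7]–[9], and the budget need not be known [10]. For trees, [11] and [12] give instance-dependent guarantees at the root. The different needs of the root and of the other nodes were pointed out in [13], and [14] obtains exponential convergence by rotating the depth at which a rollout stops exploring. To our knowledge, the best guarantee that can hold at all nodes together has not been studied.

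The R&S problems in [1] are not separate, because a rollout counts as a visit to $H$ nodes but ends at only one leaf. The leaf that a node needs may be useless to its parent. This raises our question: *can one search use its visits efficiently at every node at once?* The answer matters whenever a decision below the root is used. For example, an agent that keeps the subtree after making a move inherits a node with $n$ visits, and needs to know how many fresh rollouts these are worth.

We obtain the following results.

1. For static allocations, we determine all efficiencies that can be guaranteed together. They are exactly those whose sum over the stages is at most one. In the worst case, $n$ visits are worth $n/H$ dedicated rollouts.
2. For unknown means, we give a tree policy, Ladder-MCTS, that loses a factor of at most $(1+o(1))H(H+1)\ln K$ at every node.
3. We prove that every policy loses at least $((1-1/K)^2-o(1))H(H+1)\ln K$, even along the optimal path. The main step is an ordering of the leaves under which the logarithmic costs of different nodes must be paid on disjoint sets of leaves.

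**Remark 1.** The lower bounds allow a policy to use all observations in the tree for every decision. The loss comes from a conflict between the nodes, so no exchange of information between them can remove it.

Section II defines the criteria and Section III gives the policies. Section IV states the results, Section V works through an example, and Section VI concludes. All proofs are in the appendices.

## II. Problem formulation

Let $K\ge2$, $H\ge1$ and $L=K^H$. A node $v$ is a word over the actions $\{0,\dots,K-1\}$ of length at most $H$. Its *height* $h(v)$ is $H$ minus its length. Action $a$ leads from $v$ to $va$. The leaves are the nodes of height zero, and $\mathcal L(v)$ is the set of leaves under $v$. A rollout that ends at leaf $j$ returns an independent $N(\mu_j,\sigma_j^2)$ reward. The variances are known and the means are distinct.

Let $V(v)=\max_{j\in\mathcal L(v)}\mu_j$ and, for an internal node, $a^*(v)=\arg\max_aV(va)$. After $N$ rollouts, node $v$ has $N(v)$ visits and selects the action $\hat a(v)$. A *profile* is a vector $e=(e_1,\dots,e_H)\ge0$, where $e_h$ is the efficiency required at height $h$.

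*Static criterion.* As in the derivation of OCBA, first let the allocation depend on $(\mu,\sigma)$. An allocation is a probability vector $w$ on the leaves. It gives node $v$ the share $W_v=\sum_{j\in\mathcal L(v)}w_j$, so that

$$\sum_{v:\,h(v)=h}W_v=1\quad\text{for each }h.\tag{1}$$

Following [5], we measure $w$ at $v$ by the large deviations rate of $1-\mathrm{PCS}$,

$$G_v(w)=\inf_\lambda\sum_{j\in\mathcal L(v)}w_j\frac{(\lambda_j-\mu_j)^2}{2\sigma_j^2}.$$

The infimum is over mean vectors $\lambda$ under which some action other than $a^*(v)$ is optimal at $v$. Let $\pi_v$ maximize $G_v$ over probability vectors on $\mathcal L(v)$, and put $G_v^*=G_v(\pi_v)$. This is the rate of a search dedicated to $v$.

We call $e$ *statically attainable* if, for every $(\mu,\sigma)$, some allocation satisfies

$$G_v(w)\ge e_{h(v)}W_vG_v^*\quad\text{for all internal }v.\tag{2}$$

*Sequential criterion.* Now let the means be unknown and let all $\sigma_j=1$. The difficulty of node $v$ is the gap complexity of [6], with gaps truncated at the margin of the best action:

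$$\Delta_v=V(v)-\max_{a\ne a^*(v)}V(va),\qquad \Gamma_v=\sum_{j\in\mathcal L(v)}\frac1{\max\{\Delta_v,\,V(v)-\mu_j\}^2}.$$

A policy may be randomized and may know $N$. It *attains* $e$ if, for every $\mu$, every internal $v$ and every $\beta\in(0,1]$,

$$\limsup_{N\to\infty}\frac1N\ln P_\mu\big[\hat a(v)\ne a^*(v),\ N(v)\ge\beta N\big]\le-\frac{\beta\,e_{h(v)}}{\Gamma_v}.\tag{3}$$

Thus a node with many visits is unlikely to be wrong. The policy attains $e$ *on the optimal path* if (3) holds whenever $v$ is an ancestor of the best leaf of $\mu$.

Let $\rho_{\rm all}$ be the infimum of the numbers $\rho$ such that some policy attains $(1/\rho,\dots,1/\rho)$. Define $\rho_{\rm path}$ in the same way on the optimal path. Define $\rho_{\rm root}$ using the profile $(0,\dots,0,1/\rho)$.

## III. Algorithm description

Both policies below give each node control of a fixed fraction of its own visits. Fix shares $p_1,\dots,p_H\ge0$ with sum one.

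### A. Handover rule

For the static problem, a rollout carries a target leaf and moves toward it. On reaching a node $v$ of height $h$, it replaces the target by a fresh draw from $\pi_v$ with probability

$$\alpha_h=\frac{p_h}{p_h+\dots+p_H},\qquad 0/0:=1.$$

The allocation $w$ is the law of the final leaf. With equal shares, the $i$-th node of the path takes over with probability $1/i$. This is the rule of reservoir sampling [15]. Similar switching rates are used to control regret on all time intervals [16].

### B. Ladder-MCTS

For the sequential problem, every internal node runs its own copy of a selection procedure, the *ladder*. Let $n(v)$ count the rollouts made for the ladder of $v$. The "most starving" rule, which [1] applies to actions, is applied here to nodes.

**Algorithm 1 (Ladder-MCTS).** Repeat until stopped:

1. Choose an internal node $v$ that maximizes $p_{h(v)}N(v)-n(v)$.
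2. Make a rollout from the root to the leaf that the ladder of $v$ requests.
3. Give the reward to that ladder. Increase $n(v)$ and all visit counts on the path by one.

### C. Ladder selection algorithm

A node does not know how many rollouts it will control, so its procedure must work at every sample size. The ladder combines the harmonic sampling profile of Successive Rejects [6] with promotions between rungs, as in asynchronous successive halving [17].

For a node with $\ell$ leaves, set

$$\varepsilon=\min\{\tfrac12,(\ln\ell)^{-1/15}\},\quad q=(1+\varepsilon)^2,\quad R=\lceil\varepsilon^{-4}\rceil,\quad\kappa=(4Rq/\varepsilon^3)^2.$$

Let $m_k=\lceil q^k\rceil$ and $g(y)=y^2/(y+\kappa)$. Write $\hat\mu_{j,k}$ for the mean of the first $m_k$ samples that this ladder takes from leaf $j$.

**Algorithm 2 (Ladder).** For $k\ge0$ and $1\le i\le\ell$, give task $(k,i)$ the *date* $q^kg(i)$. Perform the tasks in order of date, one sample at a time, with a fixed rule for ties.

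1. Task $(0,i)$ samples the $i$-th leaf once and puts it on rung $0$.
2. Task $(k+1,i)$ takes the leaf with the largest $\hat\mu_{j,k}$ among those now on rung $k$. It brings this leaf to $m_{k+1}$ samples and moves it to rung $k+1$.
3. When a selection is needed, let $t$ be the date of the first unfinished task. Let $\bar k$ be the least $k\ge0$ with $q^k\ge t/\varepsilon^2$. Among the leaves that have reached rung $\bar k$, find the one with the largest $\hat\mu_{j,\bar k}$ and select the action leading to it. If there is none, select any action.

Step 2 always finds a leaf, because tasks $(k,1),\dots,(k,i)$ precede task $(k+1,i)$.

## IV. Analysis of the tree policies

We first treat static allocations, and then bound the sequential prices from both sides.

### A. Balance between the stages

**Theorem 1 (Static trade-off).** *For all $K\ge2$ and $H\ge1$, a profile $e$ is statically attainable if and only if*

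$$e_1+\dots+e_H\le1.$$

*The handover rule with any shares $p\ge e$ attains it. In particular, the largest efficiency that can be guaranteed at all nodes is exactly $1/H$.*

So a guarantee of full efficiency at the root leaves no guarantee at any other height.

### B. Convergence analysis

With the parameters of Algorithm 2, define

$$c(\ell)=2q^7(1+\ln\ell+2\kappa)=2\ln\ell+O\big((\ln\ell)^{14/15}\big).$$

All implied constants in this paper are absolute.

**Theorem 2 (Convergence rate at every node).** *Ladder-MCTS attains the profile $e_h=p_h/c(K^h)$. Hence a profile is attained by some policy whenever*

$$\sum_{h=1}^He_h\,c(K^h)\le1.$$

### C. Performance lower bound

In Ladder-MCTS the nodes share no samples, which may look wasteful. The next theorem shows that sharing cannot improve the order of the worst-case loss, nor its leading constant when $K$ is large.

**Theorem 3 (The costs of the stages add up).** *There are absolute constants $C$ and $L_0$ with the following property. If $L\ge L_0$ and some policy attains $e$ on the optimal path, then*

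$$\sum_{h=1}^He_h\Big[2\Big(1-\frac1K\Big)^2h\ln K-C\sqrt{\ln L}\,\ln\ln L\Big]\le1.$$

*For every $L$, such a profile also satisfies $2e_H\ln(1+L/4)\le1$.*

**Corollary 4 (Price of correct selection at every node).** *As $K^H\to\infty$ in any manner,*

$$\rho_{\rm root}=(2+o(1))H\ln K$$

*and*

$$\Big(1-\frac1K\Big)^2-o(1)\le\frac{\rho_{\rm path}}{H(H+1)\ln K}\le\frac{\rho_{\rm all}}{H(H+1)\ln K}\le1+o(1).$$

*Both $\rho_{\rm path}$ and $\rho_{\rm all}$ are $\Theta(H^2\ln K)$ over all $K\ge2$ and $H\ge1$.*

**Remark 2.** The lower bounds apply to any class of Markov decision processes that contains these trees. Theorem 2 is proved only for deterministic transitions and terminal rewards, although its proof needs only sub-Gaussian tails.

## V. Numerical examples

The figures in this section are computed analytically. Take $K=2$, unit variances and the means (8) of Appendix B, and let the parameter $M$ there tend to infinity.

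At a node $v$ of height $h$, only the best leaf $v0^h$ and the runner-up $j(v)=v10^{h-1}$ then compete, and $G_v^*\sim\Delta_v^2/8$. Moving both means to their midpoint, or raising the runner-up alone, gives

$$G_v(w)\le\min\big\{w_{v0^h}+w_{j(v)},\ 4w_{j(v)}\big\}\,\Delta_v^2/8.$$

The two subtrees of a node differ only by a shift of the means. Its two actions therefore have equal variances, and the OCBA equations of [1] split the visits evenly. The efficiency at height $h$ is then $2^{1-h}$. The allocation $\pi_{\rm root}$ puts almost all its mass on two leaves, so the runners-up of the root's children get almost none. Finally, the leaves $j(v)$ are distinct, so by (1) no allocation has efficiency above $4/H$ at all nodes.

| Efficiency at the worst node | $H=5$ | $H=10$ | $H=20$ |
|---|---|---|---|
| Optimal allocation for the root | $0$ | $0$ | $0$ |
| OCBA ratios at each node | $1/16$ | $1/512$ | $1/524288$ |
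| Handover rule, at least | $1/5$ | $1/10$ | $1/20$ |
| Any allocation, at most | $4/5$ | $2/5$ | $1/5$ |

A loss linear in $H$ is thus unavoidable even with equal variances, while the node-by-node ratios lose an exponential factor.

## VI. Conclusion and future research

One search cannot be efficient at all of its nodes, but the necessary loss is only polynomial in the horizon. It is exactly $H$ for static allocations. For unknown means and large $K$, it is asymptotically $(H+1)/2$ times the loss at the root alone.

For fixed $K$, the leading constants in Corollary 4 differ by the factor $(1-1/K)^2$, and we have not determined the true one. The parameters of the ladder were chosen for the asymptotic constant and are too conservative for small trees. Any other anytime procedure can replace it in Algorithm 1. Sequential upper bounds for random transitions and for game trees remain open.

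## Appendix A. Convergence analysis

We first show that each node controls its share of its visits. The argument is the one known for greedy cup emptying [18].

**Lemma 1.** *At all times, Algorithm 1 satisfies $n(v)\ge p_{h(v)}N(v)-1-\ln L$ for every internal $v$.*

*Proof.* Call $p_{h(v)}N(v)-n(v)$ the deficit of $v$. A rollout adds a total of one to the deficits and subtracts one from the chosen node. So the deficits of the $m<L$ internal nodes always sum to zero.

We claim that any $k$ nodes have average deficit at most $A_k=\sum_{i=k}^{m-1}1/i$. This holds initially, and it always holds for $k=m$. Consider a set of $k<m$ nodes and one more rollout. If the set contains the chosen node, its total deficit does not grow. Otherwise, since the chosen node had the largest deficit, the old average of the set was at most $A_{k+1}$. Its new average is then at most $A_{k+1}+1/k=A_k$. The case $k=1$ gives the lemma. ∎

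**Lemma 2.** *Let $P_n$ be the probability that the ladder of a node $v$ with $\ell$ leaves selects a wrong action after $n$ samples. Then*

$$\limsup_{n\to\infty}\frac1n\ln P_n\le-\frac1{c(\ell)\Gamma_v}.$$

*Proof.* Write $\Delta=\Delta_v$ and $\Gamma=\Gamma_v$. Let $*$ be the best leaf under $v$, and let $d_j=\mu_*-\mu_j$. Imagine that the ladder runs forever, so that every leaf reaches every rung. The function $g$ is increasing and convex, with

$$g(0)=0,\qquad g'\le1,\qquad g'\le2\sqrt{g/\kappa}.\tag{4}$$

The date $t$ reached after $n$ samples is deterministic. For each $i$, the tasks $(k,i)$ with date at most $t$ use at most $t/g(i)+1$ samples in total. Since $1/g(i)=1/i+\kappa/i^2$,

$$t\ge\frac{n-\ell}{1+\ln\ell+2\kappa}.\tag{5}$$

Take $n$ so large that $t>2\ell/\varepsilon$.

*Step 1: the good event.* Put $x^2=t/(q^7\Gamma)$ and $b_k=xq^{-k/2}$. Call $j$ *regular* if $|\hat\mu_{j,k}-\mu_j|\le\varepsilon^2b_k$ for all $k\le\bar k$. Let $E$ be the event that

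- $|\hat\mu_{j,k}-\mu_j|\le b_k$ for all $j$ and all $k\le\bar k$, and
- fewer than $R$ leaves are irregular.

With $D=2\ell(\bar k+1)$, the normal tail bound and the independence of the leaves give

$$P[E^c]\le De^{-x^2/2}+D^Re^{-R\varepsilon^4x^2/2}\le2D^Re^{-x^2/2}.$$

For fixed $\ell$, the number $\bar k$ is logarithmic in $t$. By (5), it suffices to show that the selection is correct on $E$.

Let $k_1$ be the least $k\ge0$ with $b_k\le q^{-5/2}\Delta$. Since $\Gamma\ge\Delta^{-2}$, we have $b_{\bar k}\le\varepsilon q^{-5/2}\Delta$, and so $k_1\le\bar k$.

*Step 2: rungs up to $k_1$.* Let $C_k$ consist of $*$ and all regular leaves with $d_j\le(1+\varepsilon)b_k$. These sets decrease with $k$. For $k\le k_1$, let $T_k$ be the date at which the last member of $C_k$ reaches rung $k$. Then $T_0\le g(\ell)\le\ell$.

Fix $k<k_1$. Call $j$ *strong* if $\hat\mu_{j,k}\ge\mu_*-(1+\varepsilon^2)b_k$. Every member of $C_{k+1}$ is strong. Every regular strong leaf is in $C_k$, because $2\varepsilon^2\le\varepsilon$.

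Let task $(k+1,i)$ promote the last member of $C_{k+1}$. Let $i_0<i$ be the largest index for which task $(k+1,i_0)$ promotes a leaf that is not strong, with $i_0=0$ if there is none. No strong leaf was on rung $k$ at that task. Define $y\ge i_0$ by $g(y)=qg(i_0)$. The $i-i_0$ strong leaves promoted next therefore reached rung $k$ through tasks $(k,l)$ with distinct indices $l\ge y$.

Put $\nu=\max\{0,i-i_0-R\}$. At least $\nu+1$ of these leaves belong to $C_k$, since the last one does and fewer than $R$ are irregular. Hence $\nu\le|C_k|$ and, by convexity,

$$T_k\ge q^kg(y+\nu)\ge q^k\big[(q-1)g(i_0)+g(i_0+\nu)\big].$$

Also $T_{k+1}=q^{k+1}g(i)\le q^{k+1}[g(i_0+\nu)+Rg'(i)]$. Subtracting and using (4),

$$T_{k+1}-T_k\le(q-1)q^k|C_k|+2R\sqrt{q^{k+1}T_{k+1}/\kappa}.\tag{6}$$

If $j\in C_k$ and $k<k_1$, then $q^{k+1}\le q^6x^2/\max\{\Delta,d_j\}^2$. Summing the geometric series for each leaf gives

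$$\sum_{k<k_1}(q-1)q^k|C_k|\le q^6x^2\Gamma=t/q.\tag{7}$$

*Step 3: rungs above $k_1$.* From here we follow one leaf per rung. Let $j_{k_1}=*$. For $k_1\le k<\bar k$, consider the promotions to rung $k+1$ made after $j_k$ reaches rung $k$. Let $j_{k+1}$ be the first leaf so promoted that is regular or equals $j_k$, and let $T_{k+1}$ be the date of its promotion.

Suppose that $i_0$ promotions to rung $k+1$ precede the arrival of $j_k$. Then $q^{k+1}g(i_0)\le T_k$, and $j_{k+1}$ is promoted by a task with index at most $i_0+R$. So (6) holds for these $k$ without its first term.

By construction, $\hat\mu_{j_{k+1},k}\ge\hat\mu_{j_k,k}$, and each $j_k$ is $*$ or regular. A change from $*$ to a regular leaf produces a gap of at most $(1+\varepsilon^2)b_k$. A change between regular leaves adds at most $2\varepsilon^2b_k$. Therefore

$$d_{j_{\bar k}}\le b_{k_1}+2\varepsilon^2\sum_{k\ge k_1}b_k\le(1+3\varepsilon)b_{k_1}.$$

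*Step 4: the selection.* Let $T=\max_{k\le\bar k}T_k$. The definition of $\bar k$ gives $\sum_{k\le\bar k}q^{k/2}\le q\sqrt t/\varepsilon^2$. By (6), (7) and the choice of $\kappa$,

$$T\le\ell+t/q+\tfrac\varepsilon2\sqrt{Tt}.$$

We have $1-1/q\ge\varepsilon$. If $T\ge t$, it would follow that $\varepsilon T/2\le\ell$, contrary to $t>2\ell/\varepsilon$. So $T<t$, and $j_{\bar k}$ is a candidate in step 3 of Algorithm 2. The chosen leaf has gap at most

$$d_{j_{\bar k}}+2b_{\bar k}\le(1+5\varepsilon)(1+\varepsilon)^{-5}\Delta<\Delta.$$

It therefore lies under $a^*(v)$. ∎

*Proof of Theorem 2.* Give each ladder its own independent reward sequences. Its state after $n$ samples then does not depend on the other ladders. By Lemma 1, the event in (3) implies that the ladder of $v$ is wrong after $n$ samples for some $n$ with

$$p_{h(v)}\beta N-1-\ln L\le n\le N.$$

A union bound over these $n$ and Lemma 2 give (3). For the last statement, choose $p_h\ge e_hc(K^h)$. ∎

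## Appendix B. Allocation strategy

*Proof of Theorem 1.* Suppose first that $\sum_he_h\le1$, and run the handover rule with $p\ge e$. Consider a rollout that reaches a node $v$ of height $h$. The probability that it draws a target at $v$ and keeps it is

$$\alpha_h\prod_{i<h}(1-\alpha_i)=p_h.$$

Hence $w_j\ge p_hW_v\pi_v(j)$ for all $j\in\mathcal L(v)$. The function $G_v$ is nondecreasing and positively homogeneous, so (2) follows.

For the converse, fix $\delta\in(0,1)$ and a large $M$, and put $Q=M^{H+1}$. Let $j^{(h)}$ be the action taken at height $h$ on the way to leaf $j$. Define

$$\mu_j=-\sum_{h:\,j^{(h)}\ne0}Q^{\,j^{(h)}-Kh},\tag{8}$$

and let $\sigma_j=M^{z}$, where $z$ is the number of nonzero actions in $j$. The means are distinct.

Under a node $v$ of height $h$, the best leaf is $v0^h$. The runner-up is $j(v)=v10^{h-1}$, with gap $\Delta=Q^{1-Kh}$. Every other leaf has gap at least $Q\Delta$. Put $U=\Delta^2/(2\sigma_{j(v)}^2)$. Raising the runner-up by $\Delta$ shows that

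$$G_v(w)\le w_{j(v)}U\quad\text{for every }w.$$

To bound $G_v^*$, give weight $1-\delta$ to $j(v)$ and at least $\delta/L$ to each other leaf under $v$. A wrong action can become optimal only in one of three ways:

- The best leaf falls by at least $\delta\Delta$, at cost at least $\delta^3M^2U/L$.
- The runner-up rises by at least $(1-\delta)\Delta$, at cost at least $(1-\delta)^3U$.
- Another leaf rises by at least $(Q-1)\Delta$, at cost at least $\delta(Q-1)^2M^{-2H}U/L$.

For large $M$, therefore, $G_v^*\ge(1-\delta)^3U$ at every node. So (2) forces

$$w_{j(v)}\ge(1-\delta)^3e_{h(v)}W_v.$$

The leaves $j(v)$ are distinct, since the position of the last nonzero action determines $v$. Summing over $v$ and using (1) gives $(1-\delta)^3\sum_he_h\le1$. Let $\delta\to0$. ∎

## Appendix C. Performance bound analysis

Given an ordering of the leaves, let $r_v(j)$ be the position of $j$ within $\mathcal L(v)$, counted from one. The first lemma turns (3) into constraints on an allocation. It adapts the change of measure in [7], [8] to random visit counts, and uses geometrically separated means as in [9].

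**Lemma 3.** *Suppose that a policy attains $e$ on the optimal path. For every ordering of the leaves, there are an allocation $w$ and actions $a(v)$ such that*

$$w_j\ge\frac{2e_{h(v)}W_v}{r_v(j)}\quad\text{for all internal }v\text{ and all }j\in\mathcal L(v)\setminus\mathcal L(va(v)).\tag{9}$$

*If $e_H>0$, then $a(\mathrm{root})$ can be taken to lead to the first leaf.*

*Proof.* Fix $\delta\in(0,1)$. Let $\mu_j=-M^{2r(j)}$, where $r=r_{\rm root}$ and $M$ is large. For a given leaf $j$, let $\lambda$ agree with $\mu$ except that $\lambda_j=y:=M^{2r(j)+1}$. The Kullback–Leibler divergence per sample of $j$ is $I=y^2(1+1/M)^2/2$.

Under $\lambda$, leaf $j$ is the best. All other leaves have gap at least $y$, and those after $j$ in the ordering have gap at least $My$. Thus every ancestor $v$ of $j$ is on the optimal path of $\lambda$, and

$$\Gamma_v(\lambda)\le\frac{r_v(j)+L/M^2}{y^2}.$$

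Choose $M$ so that $I\,\Gamma_v(\lambda)\le(1+\delta)r_v(j)/2$ for all such pairs $(v,j)$.

Let $v$ be an ancestor of $j$ of height $h$, with $e_h>0$. For a multiple $\beta\in(0,1]$ of $\delta$, put

$$\gamma=\frac{2\beta e_h}{(1+2\delta)r_v(j)},\qquad E=\big\{N(v)\ge\beta N,\ N(j)\le\gamma N,\ j\notin\mathcal L(v\hat a(v))\big\}.$$

We can choose $z$ with $\gamma I<z<\beta e_h/\Gamma_v(\lambda)$. The log-likelihood ratio of $\mu$ to $\lambda$ is $Z_{N(j)}$, where $Z_m$ is a random walk with drift $I$ under $\mu$. Hence

$$P_\mu[E]\le P_\mu\Big[\max_{m\le\gamma N}Z_m>zN\Big]+e^{zN}P_\lambda[E].$$

The first term tends to zero by the strong law of large numbers. The second tends to zero by (3), because $E$ implies an error at $v$ under $\lambda$. If $e_H>0$, the probability of an error at the root under $\mu$ also tends to zero.

There are finitely many of these events, so for large $N$ some outcome avoids them all. For that outcome, set $w_j=N(j)/N$ and $a(v)=\hat a(v)$. Rounding $W_v$ down to a multiple of $\delta$ gives

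$$w_j\ge\frac{2e_{h(v)}(W_v-\delta)}{(1+2\delta)r_v(j)}$$

for all pairs in (9). Let $\delta\to0$ along a sequence on which $w$ converges and $a(\cdot)$ is constant. ∎

For a single node, the right side of (9) is a harmonic sequence. The difficulty is that a leaf ranked highly at a node is also ranked highly at the child containing it. The same samples might therefore satisfy the constraints of many nodes. The next lemma prevents this by sending different ranges of ranks to different children.

**Lemma 4.** *For all large $L$, there is an ordering of the leaves with the following property. For every choice of actions $a(v)$, there are pairwise disjoint sets $F(v)\subseteq\mathcal L(v)\setminus\mathcal L(va(v))$, one for each internal node, such that*

$$\sum_{j\in F(v)}\frac1{r_v(j)}\ge\Big(1-\frac1K\Big)^2h(v)\ln K-O\big(\sqrt{\ln L}\,\ln\ln L\big).$$

*Proof.* Put $B=\lceil\exp\sqrt{\ln L}\,\rceil$ and $\Lambda=\log_2L\ge H$. Take $L$ so large that $B\ge12\Lambda^2$.

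A *scale* is an integer $s\ge1$ with $B^{s+1}\le L$. There are at most $\Lambda$ scales. Let $h_s$ be the least $h$ with $B^{s+1}\le K^h$. The scales with $h_s\le h$ are $1,\dots,S_h$, where

$$B^{S_h+2}>K^h.\tag{10}$$

At height $h$, assign to scale $s$ the action

$$\theta(s,h)=\big(s+h\lfloor s/K\rfloor\big)\bmod K.$$

*Step 1: the ordering.* We build a list of $\mathcal L(v)$ for every node, from the leaves upward. At a node $v$ of height $h\ge1$, proceed in two phases.

1. For $s=1,\dots,S_{h-1}$ in turn, take the first $2B^s$ entries of the list of child $v\theta(s,h)$. Append, in order, those not yet listed.
2. Append the remaining entries of the lists of the children $v0,v1,\dots$, child by child.

The order within each child is preserved. So the list of the root restricts to the list of every node, and we take it as the ordering. We will use twice that the steps of phase 1 before step $s$ list at most

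$$\sum_{s'<s}2B^{s'}\le4B^{s-1}\tag{11}$$

leaves.

*Step 2: types.* Say that $s$ *marks* a leaf if the leaf is among the first $B^s$ entries of the list of its ancestor of height $h_s$. The *type* of a marked leaf is the least scale that marks it. In any subtree of height at least $h_s$, scale $s$ marks at most a fraction $1/B$ of the leaves.

Let $s'<s$ and $h_{s'}\le h\le h_s$. We claim that, among the first $n$ entries of any list at height $h$, at most $n/B+4hB^{s-1}$ are marked by $s'$.

For $h=h_{s'}$, the count is at most $B^{s'}\le B^{s-1}$. For larger $h$, phase 1 involves only scales below $s$. The first $n$ entries consist of some complete children, an initial segment of one further child, and at most $4B^{s-1}$ other leaves, by (11). Apply the density bound to the complete children and the induction hypothesis to the segment. This proves the claim.

Now sum over $s'<s$. If $u$ has height $h_s$ and $n\le B^s$, then the first $n$ entries of its list include at least

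$$(1-\Lambda/B)\,n-4\Lambda^2B^{s-1}\tag{12}$$

leaves of type $s$.

*Step 3: disjoint sets.* Let $v$ have height $h$, and let $s\le S_h$. Starting at $v$, take the actions $\theta(s,h),\theta(s,h-1),\dots$ until height $h_s$ is reached. Call the resulting node $u(v,s)$. Say that $s$ is *usable* at $v$ if

- (a) $v$ is the root, or the last action in $v$ differs from $\theta(s,h+1)$;
- (b) $\theta(s,h)\ne a(v)$;
- (c) $s\notin\{S_{h-1}+1,\,S_{h-1}+2\}$.

For usable $s$, let $F(v,s)$ be the set of leaves of type $s$ that lie under $u(v,s)$ but not under $va(v)$. Let $F(v)$ be the union of these sets.

The sets $F(v,s)$ are pairwise disjoint. Indeed, a leaf determines its type $s$ and its ancestor $u$ of height $h_s$. The nodes $v$ with $u(v,s)=u$ form a path going up from $u$, and only the top node of this path satisfies (a).

*Step 4: the contribution of one scale.* Let $s$ be usable at $v$, and put $u=u(v,s)$. If $s\le S_{h-1}$, then (b) shows that no leaf under $u$ is under $va(v)$. Otherwise $s\ge S_{h-1}+3$, and (10) shows that $va(v)$ has fewer than $B^{s-1}$ leaves.

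In both cases, (12) shows that the first $n\le B^s$ entries at $u$ include at least $(1-\Lambda/B)n-5\Lambda^2B^{s-1}$ members of $F(v,s)$. In particular, $|F(v,s)|\ge B^s/2$.

Now follow a member of $F(v,s)$ from $u$ up to $v$. As long as its position in a child is at most $2B^s$, the parent lists it no later than step $s$ of phase 1. By (11), its position then grows by at most $4B^{s-1}$. It starts at position at most $B^s$, and $4H\le B$, so this applies at every level. Thus the $i$-th member $j$ of $F(v,s)$ satisfies

$$r_v(j)\le\frac{i+9\Lambda^2B^{s-1}}{1-\Lambda/B}.$$

Summing over $i$,

$$\sum_{j\in F(v,s)}\frac1{r_v(j)}\ge\Big(1-\frac\Lambda B\Big)\ln\frac B{20\Lambda^2}=\ln B-O(\ln\ln L).\tag{13}$$

*Step 5: the number of usable scales.* On each integer interval $[mK,(m+1)K)$, each of $\theta(\cdot,h)$ and $\theta(\cdot,h+1)$ takes every value once. On each interval $[mK^2,(m+1)K^2)$, their pair takes every value once, because their difference is $\lfloor s/K\rfloor$ modulo $K$.

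Treat the root as if its last action were $0$, which only discards scales. Among $1,\dots,S_h$, each of (a) and (b) fails at most $S_h/K+1$ times, and both fail together at least $S_h/K^2-2$ times. Condition (c) removes at most two more scales. By inclusion–exclusion and (10), the number of usable scales is at least

$$\Big(1-\frac1K\Big)^2S_h-6\ge\Big(1-\frac1K\Big)^2\frac{h\ln K}{\ln B}-8.$$

Multiply by (13). Since $h\ln K\le\ln L$ and $\ln B=\Theta(\sqrt{\ln L})$, the lemma follows. ∎

*Proof of Theorem 3.* Apply Lemma 3 to the ordering of Lemma 4, and take the sets $F(v)$ for the resulting actions. They are disjoint, so

$$1\ge\sum_v\sum_{j\in F(v)}w_j\ge\sum_v2e_{h(v)}W_v\sum_{j\in F(v)}\frac1{r_v(j)}.$$

Lemma 4 and (1) give the first inequality.

For the second, assume $e_H>0$. Order the leaves by listing one leaf under action $0$, then all leaves under the other root actions, and then the rest. Lemma 3 applies with $a(\mathrm{root})=0$. At least $L/2$ leaves lie under the other actions, so

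$$1\ge2e_H\sum_{i=2}^{\lceil L/2\rceil+1}\frac1i\ge2e_H\ln(1+L/4).\qquad∎$$

*Proof of Corollary 4.* Theorem 2 gives $\rho_{\rm root}\le c(L)$ and

$$\rho_{\rm path}\le\rho_{\rm all}\le\sum_{h=1}^Hc(K^h)=H(H+1)\ln K+o(H\ln L).$$

Theorem 3 gives $\rho_{\rm root}\ge2\ln(1+L/4)$ and

$$\rho_{\rm path}\ge(1-1/K)^2H(H+1)\ln K-o(H\ln L).$$

Since $H\ln L=H^2\ln K$, the asymptotic statements follow. Only finitely many pairs $(K,H)$ have $L$ below a given bound, and for them $0<\rho_{\rm root}\le\rho_{\rm path}\le\rho_{\rm all}<\infty$. This gives the last statement. ∎
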